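\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\n}{{(n)}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\Large\bf The heavy traffic invariance principle holds for\\ multi-level queues but can fail for\\ smooth state dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atar and Miyazawa, and Kobayashi, Miyazawa and Sakuma, obtained heavy traffic limits for a queue whose renewal primitives run at speeds depending on the queue length. The usual Skorokhod map argument does not apply to such a queue. We ask whether a functional central limit theorem (FCLT) for the primitives nevertheless determines the limit, as it does for constant speeds.

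We consider one server and finitely many arrival streams, whose primitives have independent Brownian limits. The answer is yes when the speeds are positive step functions with finitely many levels. It is no for bounded, uniformly positive Lipschitz speeds if the shares of the streams in the total variance are smooth near the empty state and have a nonzero derivative of some order there. In that case, for renewal primitives and an empty start, the limit queue has a nonatomic conditional law given the Brownian limits of all the primitives. Moreover, other primitives with the same FCLT give a different heavy traffic limit. For real analytic speeds, this yields a necessary and sufficient condition.

For a stable multi-level queue with one arrival stream, we also obtain the limit of the long-run distribution for stationary dependent input satisfying an FCLT and a maximal inequality.
\end{abstract}

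\noindent{\bf Keywords:} multi-level queue, state-dependent speeds, heavy traffic, continuous mapping, multiparameter time change, pathwise uniqueness.

\section{Introduction}

Kobayashi, Miyazawa and Sakuma \cite{KMS25} computed the heavy traffic limit of the stationary distribution of the multi-level queue. In this model, two independent renewal processes generate arrivals and services, and they run at speeds which are step functions of the queue length. The process limit, a reflected diffusion with discontinuous coefficients, is due to Atar and Miyazawa \cite{AM}. The stationary problem has since been studied for more general speeds \cite{KMS26}, and Miyazawa \cite{M26} has derived process limits for networks under Lipschitz conditions. All these works use the renewal structure, through martingales or the basic adjoint relationship (BAR). The earlier state-dependent limit theorems \cite{MP,Y} use stochastic intensities.

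The classical theory \cite{IW,R,W} needs no such structure. There the scaled queue is asymptotically a continuous function of the scaled primitives. Hence all primitives with the same FCLT give the same limit, however dependent they are. We call this property the \emph{invariance principle}. Section 5 of \cite{KMS25} notes that state dependence prevents the use of the Skorokhod map. We ask whether only this method of proof is lost, or the principle itself.

The answer depends on the speeds. For a multi-level queue with any finite number of arrival streams, there is an almost everywhere continuous replacement for the Skorokhod map, and the principle holds when the Brownian limits are independent (Theorem~\ref{th:pos}). With one arrival stream, this extends the closed form of \cite{KMS25} to long-run averages under dependent input, without the BAR (Theorem~\ref{th:stat}).

Our main result is Theorem~\ref{th:neg}. For Lipschitz speeds, the principle fails as soon as the variance shares of the streams are smooth near the empty state and have a nonzero derivative of some order there. This requires at least two arrival streams, but it already happens for a queue which is $M/M/1$ in law. The limit then contains randomness which is absent from the Brownian limits of the primitives.

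The cause is the reflection. If the clocks of two copies of the queue differ by $\delta$, their net inputs differ by a rapidly oscillating term of order $|\delta|^{1/2}$, which averages out. Their running minima also differ by order $|\delta|^{1/2}$, but this difference stays frozen during a whole busy period and drives the clocks apart. Thus $\delta$ behaves like a solution of $d\delta=|\delta|^{1/2}d\mathcal S$, where $\mathcal S$ is a symmetric stable process of index at most $1/2$, and it can leave zero. In a multi-level queue the speeds are constant near the empty state, so short busy periods do not contribute.

Several tools come from earlier work. Multiparameter time changes and the coupling of conditionally independent solutions are taken from Kurtz \cite{K80,K14} and Ethier and Kurtz \cite{EK}. Deducing pathwise uniqueness from order and uniqueness in law is classical for one-dimensional It\^o equations; see Le Gall \cite{LG}. Nonuniqueness for stable-driven equations with H\"older coefficients was studied by Bass, Burdzy and Chen \cite{BBC}, whose results we do not use. Our tightness estimate is of the type used by Loynes \cite{Lo}, and by Szczotka \cite{Sz} in heavy traffic.

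The paper has six sections. Section~\ref{sec:pre} describes the model, and Section~\ref{sec:main} states the results. The positive results are proved in Section~\ref{sec:pos} and the negative one in Section~\ref{sec:neg}. Section~\ref{sec:con} lists cases which remain undecided.

\section{Preliminaries and assumptions}
\label{sec:pre}

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. For vectors, these operations and inequalities are componentwise. Paths converge locally uniformly, and $\Rightarrow$ denotes weak convergence. The Skorokhod map is
\[
\Gamma(f)(t)=f(t)-\Big(0\wedge\inf_{u\le t}f(u)\Big).
\]
Positive constants $c$ and $C$ may change from line to line.

\subsection{Sequence of state-dependent queues}

Fix $m\ge2$. Streams $1,\dots,m-1$ are arrival streams and stream $m$ is the service stream. Put $\varsigma_k=1$ for $k<m$ and $\varsigma_m=-1$. The \emph{primitives} of the $n$-th system are counting processes $A^\n_1,\dots,A^\n_m$. They start at $0$, are right-continuous, and have unit jumps which do not accumulate. They need not be renewal or independent.

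Stream $k$ runs at a bounded positive speed $\lambda^\n_k(x)$ when the queue length is $n^{1/2}x$, except that service stops in an empty system. The queue length is determined, jump by jump, by
\begin{align*}
L^\n(t)&=L^\n(0)+\sum_{k=1}^m\varsigma_kA^\n_k(U^\n_k(t)),\\
U^\n_k(t)&=\int_0^t\lambda^\n_k(n^{-1/2}L^\n(u))\,1(k<m\text{ or }L^\n(u)>0)\,du .
\end{align*}
Define
\begin{align*}
Z^\n(t)&=n^{-1/2}L^\n(nt), & W^\n_k(u)&=\varsigma_kn^{-1/2}(A^\n_k(nu)-nu),\\
\tau^\n_k(t)&=n^{-1}U^\n_k(nt), & b^\n(x)&=n^{1/2}\textstyle\sum_k\varsigma_k\lambda^\n_k(x).
\end{align*}
We call $\tau^\n_k$ the \emph{clock} of stream $k$. With $Y^\n(t)=n^{1/2}\lambda^\n_m(0)\int_0^t1(Z^\n(u)=0)du$ as the reflection term,
\begin{equation}\label{eq:pre}
\begin{split}
Z^\n&=\Gamma\Big(Z^\n(0)+\sum_kW^\n_k(\tau^\n_k)+\int_0^\cdot b^\n(Z^\n)du\Big),\\
\tau^\n_k&=\int_0^\cdot\lambda^\n_k(Z^\n)du-n^{-1/2}Y^\n1(k=m).
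\end{split}
\end{equation}

\subsection{Heavy traffic assumptions}

Let $Z^\n(0)$ be nonrandom and converge to $z\ge0$. The FCLT is the following condition.
\begin{itemize}
\item[(2.a)] $W^\n\Rightarrow W=(W_1,\dots,W_m)$, where the $W_k$ are independent driftless Brownian motions with variances $\sigma_k^2\ge0$, not all zero.
\end{itemize}
We consider two classes of speeds.
\begin{itemize}
\item[(2.b)] (Multi-level speeds.) There are levels $0=\ell^\n_0<\dots<\ell^\n_K=\infty$ converging to $0=\ell_0<\dots<\ell_K=\infty$. On the $i$-th level set $(\ell^\n_{i-1},\ell^\n_i]$, with $0$ included in the first one, $\lambda^\n_k$ and $b^\n$ are constant. These constants converge to $\lambda_{k,i}\in(0,\infty)$ and $b_i\in\R$. The limiting step functions are denoted by $\lambda_k$ and $b$.
\item[(2.c)] (Lipschitz speeds.) $\lambda^\n_k\to\lambda_k$ and $b^\n\to b$ uniformly on $\R_+$. The limits are bounded and Lipschitz, and $\inf_x\lambda_k(x)>0$ for every $k$.
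\end{itemize}
In both cases define
\[
\sigma^2(x)=\sum_k\sigma_k^2\lambda_k(x),\qquad p_k(x)=\frac{\sigma_k^2\lambda_k(x)}{\sigma^2(x)} .
\]
We call $p=(p_k)$ the \emph{variance mix}. The expected limit is the reflected diffusion
\begin{equation}\label{eq:sde}
Z=\Gamma\Big(z+\int_0^\cdot\sigma(Z)dB+\int_0^\cdot b(Z)du\Big),
\end{equation}
where $B$ is a standard Brownian motion. It exists and is unique in law. This is standard under (2.c); for (2.b), see \cite{AM,M24}. The negative result uses one more condition.
\begin{itemize}
\item[(2.d)] $p$ is continuously differentiable near $0$, and $p'(x)=x^{q-1}e+O(x^q)$ as $x\downarrow0$, for an integer $q\ge1$ and a vector $e\neq0$.
\end{itemize}
This holds whenever $p$ is smooth near $0$ and one of its derivatives at $0$ is nonzero. If $m=2$, then $\lambda_1=\lambda_2$ and $p$ is constant, so (2.d) needs $m\ge3$.

\subsection{The limit equation}

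For a continuous path $w=(w_1,\dots,w_m)$ with $w(0)=0$, consider
\begin{equation}\label{eq:E}
Z=\Gamma\Big(z+\sum_kw_k(\tau_k)+\int_0^\cdot b(Z)du\Big),\qquad \tau_k=\int_0^\cdot\lambda_k(Z)du .
\end{equation}
Under (2.b) we read this equation in a relaxed sense, so that time spent at a level can be assigned to either side. A solution then includes nondecreasing functions $O_1,\dots,O_K$ with $O_i(0)=0$ and $\sum_iO_i(t)=t$, such that $O_i$ increases only when $Z\in[\ell_{i-1},\ell_i]$. The two integrals in \eqref{eq:E} mean $\sum_ib_iO_i$ and $\sum_i\lambda_{k,i}O_i$. No adaptedness is required of a solution.

\begin{lemma}\label{lem:cpt}
Assume (2.b) or (2.c). If deterministic scaled primitives converge to a continuous $w$, then $(Z^\n,\tau^\n)$ is relatively compact, and every limit point solves \eqref{eq:E}. The same is true for solutions of \eqref{eq:E} whose driving paths converge to $w$.
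\end{lemma}

\begin{proof}
The clocks, the drift integrals and the occupation times of the level sets are uniformly Lipschitz, so they converge along a subsequence. The argument of $\Gamma$ in \eqref{eq:pre} then converges. Hence $Z^\n$ and $Y^\n$ converge, and $n^{-1/2}Y^\n\to0$. Under (2.c) we pass to the limit directly. Under (2.b), consider a compact time interval on which the limit $Z$ avoids $[\ell_{i-1},\ell_i]$. The $i$-th occupation time is constant there for large $n$, and so is its limit. The second assertion has the same proof.
\end{proof}

\section{Main results}
\label{sec:main}

\begin{theorem}\label{th:pos}
Let $W$ be as in (2.a), and fix $z\ge0$. Assume either (2.b), or (2.c) with a constant variance mix. Then, for almost every path $w$ of $W$, equation \eqref{eq:E} has exactly one solution, $Z=\Phi(w)$. For such $w$, the scaled queue converges to $\Phi(w)$ whenever the scaled primitives converge to $w$. Consequently, for all primitives satisfying (2.a),
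\[
(W^\n,Z^\n)\Rightarrow(W,\Phi(W)),
\]
and $\Phi(W)$ has the law of the diffusion \eqref{eq:sde}.
\end{theorem}

\begin{theorem}\label{th:neg}
Assume (2.c), (2.d) and $z=0$. Let the primitives be independent renewal processes, not depending on $n$, whose intervals have mean $1$ and finite variances $\sigma_k^2$, not all zero. Then $(W^\n,Z^\n)\Rightarrow(W,Z)$, where $Z$ has the law of \eqref{eq:sde}, and the following hold.
\begin{itemize}
\item[(i)] For every $t>0$, the conditional law of $\{Z(u);u\le t\}$ given the whole path $W$ almost surely has no atoms. In particular, $Z$ is not a measurable function of $W$.
\item[(ii)] There are laws $\P_n$ for the primitives, with $1/2\le d\P_n/d\P\le2$, under which (2.a) holds with the same limit law, while $Z^\n$ converges weakly to a process whose law is not that of \eqref{eq:sde}.
\end{itemize}
\end{theorem}

A real analytic variance mix is either constant or satisfies (2.d). Also, all variances $\sigma_k^2\ge0$ can be realized by renewal processes. Hence the two theorems give a criterion.

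\begin{corollary}
Assume (2.c) and $z=0$, and let the $\lambda_k$ be real analytic on $[0,\infty)$. Fix the variances in (2.a). Then $Z^\n$ converges weakly to the diffusion \eqref{eq:sde} for all primitives satisfying (2.a) if and only if the speeds $\lambda_k$ of the streams with $\sigma_k>0$ are proportional to one another.
\end{corollary}

\begin{remark}
Take three Poisson primitives, with $\lambda^\n_1(x)=(2+x)/(3+3x)$, $\lambda^\n_2=1-\lambda^\n_1$ and $\lambda^\n_3=1+n^{-1/2}$. The total arrival rate is $1$, so $L^\n$ is an ordinary $M/M/1$ queue in law. Theorem~\ref{th:neg} applies with $q=1$. If $\lambda_1^\n$ is replaced by any fixed step function with finitely many levels and values in $(0,1)$, then Theorem~\ref{th:pos} applies instead.
\end{remark}

The last result concerns the model of \cite{KMS25}, that is, $m=2$ with (2.b). Let $A_1$ and $A_2$ count the partial sums of $T_A(1),T_A(2),\dots$ and of $T_S(1),T_S(2),\dots$, respectively.

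\begin{theorem}\label{th:stat}
Assume $m=2$, (2.b), $b_K<0$ and $L^\n(0)=0$. Let $\{(T_A(j),T_S(j));j\in\mathbb Z\}$ be strictly stationary with positive entries of mean $1$. Assume that
\[
n^{-1/2}\sum_{1\le j\le n\cdot}(T_A(j)-1,T_S(j)-1)\Rightarrow(B_A,B_S),
\]
a driftless planar Brownian motion such that $B_S-B_A$ has variance $\sigma_0^2>0$. Assume also that
\begin{equation}\label{eq:max}
\E\max_{k\le N}\Big|\sum_{j=1}^k(T_v(j)-1)\Big|\le CN^{1/2},\qquad N\ge1,\quad v=A,S.
\end{equation}
Put $\sigma^2(x)=\sigma_0^2\lambda_1(x)$, and let $\nu$ be the distribution on $\R_+$ with density proportional to $\sigma^{-2}(x)\exp(\int_0^x2b(y)\sigma^{-2}(y)dy)$. Then, for every bounded continuous $\varphi$,
\[
\lim_{n\to\infty}\limsup_{t\to\infty}\E\Big|\frac1t\int_0^t\varphi(Z^\n(u))du-\int\varphi\,d\nu\Big|=0 .
\]
\end{theorem}

\begin{remark}
In particular, if the law of $Z^\n(t)$ converges to $\nu^\n$ as $t\to\infty$, even only in the Ces\`aro sense, then $\nu^\n\Rightarrow\nu$. For independent renewal input with finite variances, the FCLT and \eqref{eq:max} follow from the theorems of Donsker and Doob. In that case $\sigma_0^2=\sigma_1^2+\sigma_2^2$, and $\nu$ is the distribution found in \cite{KMS25}.
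\end{remark}

\section{Proofs of Theorems \ref{th:pos} and \ref{th:stat}}
\label{sec:pos}

Near one level, all clocks are linear functions of two occupation times whose sum is the elapsed time. Solutions can therefore be ordered, whatever the number of streams. We first treat one level and then join the pieces.

\subsection{Uniqueness at one level}

Fix $1\le i<K$, and put
\[
F(u,v)=\sum_kW_k(\lambda_{k,i}u+\lambda_{k,i+1}v)+b_iu+b_{i+1}v .
\]
An \emph{$F$-path} is a pair $(u,v)$ of nondecreasing functions starting at $0$, with $u(t)+v(t)=t$, such that $u'=0$ a.e.\ on $\{F(u,v)>0\}$ and $v'=0$ a.e.\ on $\{F(u,v)<0\}$.

\begin{lemma}\label{lem:one}
Almost surely, any two $F$-paths agree as long as both are defined.
\end{lemma}

\begin{proof}
For $h>0$, define two polygonal paths $(u^\pm,v^\pm)$ as follows. At each time $jh$, compute $\xi^\pm=F(u^\pm,v^\pm)\pm h^{1/4}$. During the next $h$ units of time, increase $v^\pm$ at unit rate if $\xi^\pm>0$, and increase $u^\pm$ otherwise. Limit points as $h\to0$ are $F$-paths, so an $F$-path on $\R_+$ exists.

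Fix $t$. Almost surely, for small $h$, the function $F$ varies by less than $h^{1/4}$ on each square of side $4h$ in $[0,t+1]^2$. Let $(u,v)$ be an $F$-path on $[0,t]$, and consider a time at which $0<v-v^+<h$. If $v^+$ is increasing, then $(v-v^+)'\le0$. Otherwise $F\le-h^{1/4}$ at the last vertex of the polygon. Then $F(u,v)<0$, so $v'=0$. Thus $(v-v^+)'\le0$ a.e.\ on $\{0<v-v^+<h\}$, which forces $v\le v^+$. In the same way $v\ge v^-$. Hence
\begin{equation}\label{eq:sand}
v^-(t)\le v(t)\le v^+(t)\quad\text{for all $F$-paths and all small $h$.}
\end{equation}

Each step of a polygon uses increments of $W$ beyond its current clocks. So $\xi^\pm$ is the Euler scheme, started at $\pm h^{1/4}$, for a diffusion on $\R$. Its drift and variance are those of level set $i$ on $(-\infty,0]$, and those of level set $i+1$ on $(0,\infty)$.

The triples $(\xi^\pm,u^\pm,v^\pm)$ are tight. In any limit $(\xi,u,v)$, the process $\xi-b_iu-b_{i+1}v$ is a continuous martingale with quadratic variation $\sum_k\sigma_k^2(\lambda_{k,i}u+\lambda_{k,i+1}v)$. The derivative of this variation is bounded below, so $\xi$ spends no time at $0$ by the occupation time formula. It follows that $v(t)=\int_0^t1(\xi>0)$ and that $\xi$ is the above diffusion started at $0$. Its law is unique \cite[Section 5.5]{KS}. Therefore $\E[v^+(t)-v^-(t)]\to0$.

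By \eqref{eq:sand}, this bounded difference is eventually nonnegative almost surely. So it tends to $0$ in $L^1$, and almost surely along a subsequence. Now apply \eqref{eq:sand} for all rational $t$.
\end{proof}

\subsection{Proof of Theorem \ref{th:pos}}

Assume (2.b). We first construct one solution with the right law. Take a weak solution $(Z^*,B)$ of \eqref{eq:sde} and an independent $m$-dimensional Brownian motion $B'$. With the unit vector $\gamma=(p_k(Z^*)^{1/2})_k$, the formula
\[
d\bar B=\gamma\,dB+(I-\gamma\gamma^{\sf T})\,dB'
\]
defines an $m$-dimensional Brownian motion. The martingales $M_k=\int\lambda_k(Z^*)^{1/2}d\bar B_k$ are orthogonal, have quadratic variations $\tau^*_k=\int\lambda_k(Z^*)du$, and satisfy $\sum_k\sigma_kM_k=\int\sigma(Z^*)dB$. By Knight's theorem \cite[Section 3.4]{KS}, $\sigma_kM_k=W_k(\tau_k^*)$ with $W$ as in (2.a). So $Z^*$, with its occupation times, solves \eqref{eq:E} for $W$. Knight's theorem applied after a stopping time $t$ shows that, on $\{t<\infty\}$, the process $(W_k(\tau^*_k(t)+\cdot)-W_k(\tau^*_k(t)))_k$ again has the law of $W$.

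Call $0,\ell_1,\dots,\ell_{K-1}$ marked points. Let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $Z^*$ visits a marked point other than $Z^*(t_j)$. By continuity, $t_j\to\infty$. Almost surely, the conclusion of Lemma~\ref{lem:one} holds for every level and for the shift of $W$ at every finite $t_j$.

Fix such an outcome. Suppose that another solution agrees with the constructed one up to $t_j$. Follow both until one of them visits a marked point other than $Z^*(t_j)$. If $Z^*(t_j)$ is not a positive level, only one $O_i$ can increase during this time, so the solutions agree. If $Z^*(t_j)=\ell_i>0$, there is no reflection, and the increments of $(O_i,O_{i+1})$ are $F$-paths for the shifted $W$. They agree by Lemma~\ref{lem:one}. Thus the solutions agree up to $t_{j+1}$, and by induction forever.

Next assume (2.c) with constant $p$. Use $\int_0^t\sigma^2(Z)du$ as the new time. Then \eqref{eq:E} becomes
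\[
Z^\circ=\Gamma\Big(z+\bar w+\int_0^\cdot(b/\sigma^2)(Z^\circ)du\Big),\qquad \bar w(u)=\sum_{k:\sigma_k>0}w_k(p_ku/\sigma_k^2).
\]
This has a unique solution by Picard iteration, and it determines $Z$. For $w=W$, the path $\bar w$ is a standard Brownian motion, so reversing the time change gives \eqref{eq:sde}.

In both cases, the set of $w$ having two solutions at distance at least $1/j$ on $[0,j]$ is closed, by the proof of Lemma~\ref{lem:cpt}. So the uniqueness set is Borel, and it has probability one. Lemma~\ref{lem:cpt} gives convergence at each of its points. Weak convergence follows from the Skorokhod representation theorem. \qed

\subsection{Proof of Theorem \ref{th:stat}}

We may assume $|\varphi|\le1$ and $\int\varphi\,d\nu=0$. Since $\lambda_1=\lambda_2$, equation \eqref{eq:E} has a single clock and involves only $w_1+w_2$. So the uniqueness in Theorem~\ref{th:pos} applies with the driving path $(B_S-B_A,0)$.

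\medskip\noindent{\bf (1st Step)} We prove tightness. Let $L_j$ be the queue length at the $j$-th arrival, and let $\ell=\lfloor n^{1/2}\ell^\n_{K-1}\rfloor$. Let $\varrho$ be the ratio of the service speed to the arrival speed in the top level set. Choose $c>0$ with $1+4cn^{-1/2}\le\varrho\le2$ for large $n$, and put
\[
G_j=n^{-1/2}\max_{v=A,S}\,\sup_{k\ge0}\Big(\Big|\sum_{l=j-k+1}^j(T_v(l)-1)\Big|-ckn^{-1/2}\Big).
\]
Splitting the range of $k$ at $n,2n,4n,\dots$ and using stationarity and \eqref{eq:max}, we get
\[
\P(G_j>R)\le C\sum_{i\ge0}\frac{2^{i/2}}{R+c(2^i-1)/2}.
\]
This tends to $0$ as $R\to\infty$, uniformly in $j$ and $n$.

Suppose $L_j>\ell+1$, and let $i<j$ be the last arrival which raised the queue from $\ell$ to $\ell+1$. The speeds are constant between arrivals $i$ and $j$. The work done in that period belongs to customers $i-\ell,\dots,j-L_j+1$, so
\[
\varrho\sum_{l=i+1}^jT_A(l)\le\sum_{l=i-\ell}^{j-L_j+1}T_S(l).
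\]
Estimating both sums by means of $G_j$ gives
\[
(1-cn^{-1/2})L_j\le(1+cn^{-1/2})\ell+2+4n^{1/2}G_j .
\]
Hence $n^{-1/2}L_j$ is tight over all $j$ and all large $n$.

\medskip\noindent{\bf (2nd Step)} We show that the initial value is forgotten. Let $Z_0$ and $Z_R$ be the almost surely unique solutions started at $0$ and $R$. Compare solutions at equal values of the clock. If some solution meets $Z_0$, then joining the earlier part of $Z_0$ to its later part gives a solution started at $0$. By uniqueness, it follows $Z_0$ from then on. The same holds for $Z_R$.

Thus every solution started in $[0,R]$ stays between $Z_0$ and $Z_R$. It equals $Z_0$ after the clock value $u_R$ at which $Z_R$ first vanishes, and $u_R<\infty$ because $b_K<0$. Let $I_M(Z)$ be the time integral of $\varphi(Z)$ until the clock reaches $M$. For all these solutions simultaneously,
\begin{equation}\label{eq:forget}
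|I_M(Z)|\le|I_M(Z_0)|+C(u_R\wedge M).
\end{equation}
The diffusion $Z_0$ is positive recurrent with stationary law $\nu$ \cite{M24}. By the ergodic theorem, the right side of \eqref{eq:forget} has expectation $o(M)$ as $M\to\infty$.

\medskip\noindent{\bf (3rd Step)} Fix an integer $M$. Let $t_j$ be the scaled arrival time of customer $jnM$, with $t_0=0$, and let $\Delta_j=\int_{t_j}^{t_{j+1}}\varphi(Z^\n)du$. Take any sequence $j=j(n)$ and restart the system at $t_j$.

By the first step, its initial values are tight, and the index of the customer in service differs from $jnM$ by $O_\P(n^{1/2})$. Stationarity and continuity of the Brownian limit show that this shift, and the shortened first service, do not affect the FCLT. By inversion \cite[Chapter 13]{W}, the scaled primitives of the restarted system converge weakly to $(-B_A,B_S)$.

The block length $t_{j+1}-t_j$ is at most $C/n$ times a sum of $nM$ consecutive variables $T_A(l)$, so it is uniformly integrable. Pass to an almost surely convergent representation along a subsequence, and use Lemma~\ref{lem:cpt} and \eqref{eq:forget}. The limiting initial value may depend on the driving path, which is harmless because \eqref{eq:forget} holds for all solutions. Letting $M\to\infty$ and then $R\to\infty$ yields
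\begin{equation}\label{eq:blocks}
\lim_{M\to\infty}M^{-1}\limsup_{n\to\infty}\sup_j\E|\Delta_j|=0 .
\end{equation}

Finally, let $j(t)=\lceil Ct/M\rceil$, where $C$ exceeds twice the largest speed. By \eqref{eq:max}, $\P(t_{j(t)}\ge t)\to1$ as $t\to\infty$. On this event,
\[
\Big|\int_0^t\varphi(Z^\n)du\Big|\le\sum_{j<j(t)}|\Delta_j|+\max_{j<j(t)}(t_{j+1}-t_j).
\]
The maximum has expectation $o(t)$ by uniform integrability. So \eqref{eq:blocks} proves the theorem. \qed

\section{Proof of Theorem \ref{th:neg}}
\label{sec:neg}

We first couple two solutions whose clocks start slightly apart. We then construct a symmetric walk with heavy-tailed steps and show that the clock difference follows it. Finally we let the initial difference vanish.

\subsection{Basic facts}

Streams with $\sigma_k=0$ are deterministic and have $W_k=0$. Drop them from \eqref{eq:E}, and number the others $1,\dots,d$. Replace $W_k(u)$ by $W_k(u/\sigma_k^2)$ and $\tau_k$ by $\sigma_k^2\tau_k$. Take $\int\sigma^2(Z)du$ as the new time, and write $b$ for $b/\sigma^2$. Now $W$ is a standard $d$-dimensional Brownian motion, and the equation is
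\begin{equation}\label{eq:N}
Z=\Gamma\Big(\sum_{k=1}^dW_k(\tau_k)+\int_0^\cdot b(Z)du\Big),\qquad \tau'=p(Z),\qquad \sum_kp_k=1 .
\end{equation}
These operations are invertible and change time by a factor bounded above and below. So it suffices to prove (i) for \eqref{eq:N}. Note that $\sum_ke_k=0$.

For $a\in\R_+^d$, put $\theta_aW=(W_k(a_k+\cdot)-W_k(a_k))_k$ and $\mathcal W_a=\sigma(W_k(u);u\le a_k,k\le d)$. Let $\mathcal H_a$ be generated by the path $(Z,\tau)$, stopped when $\tau_k\ge a_k$ for some $k$. Call a random solution \emph{nonanticipating} if $\theta_aW$ is independent of $\mathcal W_a\vee\mathcal H_a$ for every $a$. Equivalently, $\E[\xi|W]$ is $\mathcal W_a$-measurable for every bounded $\mathcal H_a$-measurable $\xi$.

\begin{lemma}\label{lem:os}
Let $\mathcal F_a\supset\mathcal W_a$ increase with $a$, and let $\theta_aW$ be independent of $\mathcal F_a$. Let $\rho$ be a continuous nondecreasing $\R_+^d$-valued process with $|\rho(t)|\le C(1+t)$ and $\{\rho(t)\le a\}\in\mathcal F_a$. Let $\G_t$ be the usual augmentation of
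\[
\{E:\ E\cap\{\rho(t)\le a\}\in\mathcal F_a\text{ for all }a\}.
\]
Then the $W_k(\rho_k)$ are orthogonal $\G$-martingales with quadratic variations $\rho_k-\rho_k(0)$. For every finite $\G$-stopping time $t$, the process $\theta_{\rho(t)}W$ is a standard Brownian motion independent of $\G_t$.
\end{lemma}

\begin{proof}
Optional sampling at bounded stopping points holds for continuous martingales indexed by $\R_+^d$ \cite[Section 2.8]{EK}. Apply it to $W_k(a_k)$ and $W_k(a_k)W_l(a_l)-a_k1(k=l)$ to get the first assertion. For the second, round $t$ strictly up to a dyadic time, and round the value of $\rho$ at that time up to a dyadic point. For $E\in\G_t$, the part of $E$ on which this point equals $a$ belongs to $\mathcal F_a$ up to a null set. This proves the assertion for the rounded point. Let the mesh tend to $0$.
\end{proof}

\begin{lemma}\label{lem:lim}
Under the assumptions of Theorem~\ref{th:neg}, $(W^\n,Z^\n)$ converges weakly. The limit is a nonanticipating solution, and in the original time scale $Z$ has the law of \eqref{eq:sde}.
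\end{lemma}

\begin{proof}
The renewal FCLT and Lemma~\ref{lem:cpt} give tightness and show that limit points solve \eqref{eq:E}. Until one of the clocks of the random streams reaches its prescribed value $a_k$, the queue is a function of the $A_k$ on $[0,na_k]$. The processes $A_k$, restarted at their first renewals after $na_k$, are independent of these data. The overshoots are $o_\P(n^{1/2})$. The limiting clocks are strictly increasing, so the stopped paths converge. Hence every limit point is nonanticipating, and the normalization \eqref{eq:N} preserves this property.

By Lemma~\ref{lem:os} with $\rho=\tau$, the processes $B_k=\int p_k(Z)^{-1/2}dW_k(\tau_k)$ are independent Brownian motions, and
\[
Z=\Gamma\Big(\sum_k\int_0^\cdot p_k(Z)^{1/2}dB_k+\int_0^\cdot b(Z)du\Big).
\]
This It\^o equation has Lipschitz coefficients, so the law of $(Z,B_1,\dots,B_d)$ is unique. These processes determine $W$, so the limit point is unique. Reversing the time change gives \eqref{eq:sde}.
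\end{proof}

Let $\mathcal K(W,\cdot)$ be the conditional law of this solution given $W$. For small $\ep_0>0$, put $a^0=\ep_0(e\vee0)$ and $\wt a^0=\ep_0((-e)\vee0)$. Given $W$, draw two solutions independently from $\mathcal K(\theta_{a^0}W,\cdot)$ and $\mathcal K(\theta_{\wt a^0}W,\cdot)$. Add $a^0$ and $\wt a^0$ to their clocks, and call them $(Z,\tau)$ and $(\wt Z,\wt\tau)$.

Let $\xi$ and $\wt\xi$ be bounded and measurable for $\mathcal H_a$ and $\wt{\mathcal H}_a$, respectively. Then $\E[\xi\wt\xi|W]=\E[\xi|W]\E[\wt\xi|W]$ is $\mathcal W_a$-measurable. So Lemma~\ref{lem:os} applies to
\[
\mathcal F_a=\mathcal W_a\vee\mathcal H_a\vee\wt{\mathcal H}_a,\qquad \rho=\tau\vee\wt\tau .
\]
Both solutions are adapted to the resulting filtration $\G$. Define
\[
\delta=\tau-\wt\tau,\quad D=\frac{e\cdot\delta}{|e|^2},\quad X=\sum_kW_k(\tau_k),\quad \wt X=\sum_kW_k(\wt\tau_k),\quad y=(Z-\wt Z)-(X-\wt X).
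\]
Then $\delta(0)=\ep_0e$, and $\sum_k\delta_k=0$ at all times. The process $y$ changes only through the drifts and the reflection terms.

Let $\eta>0$ be small. Say that a time $t$ is \emph{ready with size $\ep>0$} if
\[
|D(t)|=\ep,\qquad|\delta(t)|\le2|e|\ep,\qquad Z(t)\vee\wt Z(t)\le\ep^{1/2-2\eta}.
\]
Time $0$ is ready with size $\ep_0$. Let $\Omega(\ep_*)$ be the event that
\begin{equation}\label{eq:mod}
|W_k(u)-W_k(u')|\le\ep^{-\eta/4}(|u-u'|+\ep^2)^{1/2}
\end{equation}
for all $k$, all $u,u'\in[0,4]$ and all $\ep\le\ep_*$. By H\"older continuity, $\P(\Omega(\ep_*))\to1$ as $\ep_*\to0$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:amp}
There are $\eta,c>0$ such that the following holds for all small $\ep_*$, uniformly in $\ep_0\le\ep_*$. Let $t_0$ be a $\G$-stopping time, and work on the event that $t_0\le1$ is ready with a size $\ep\le\ep_*$. There are a stopping time $t^\dagger\ge t_0$ and an event $E$ with $\P(E|\G_{t_0})\le\ep^c$ such that, on $\Omega(\ep_*)\setminus E$, we have $t^\dagger\le t_0+\ep^c$ and $t^\dagger$ is ready with a size at least $2\ep$.
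\end{lemma}

We prove it in Sections~\ref{sec:walk}--\ref{sec:amp}, working conditionally on $\G_{t_0}$.

\subsection{A symmetric walk}
\label{sec:walk}

Put $\pi=p(0)$, $\alpha=1/(q+1)$, $\kappa=\alpha/10$ and
\[
r=\ep^{1/2-2\eta},\quad s=\ep^{1-2\kappa},\quad h=s^{\alpha/2},\quad T=h^2\ep^{-6\eta},\quad N=\lceil h^{-q}\ep^{-2\eta}\rceil .
\]
Here $r$ will bound the noise caused by $\delta$, and $h$ is the height of the excursions which matter. We shall use at most $N$ cycles and time $T$. Since $\alpha\le1/2$,
\begin{equation}\label{eq:sc}
s^{1/2}=h^{q+1},\qquad\ep^{1/2}\le h^2,\qquad h^{1/2}\le\ep^{2\kappa},\qquad s^{3/4}\le\ep^{1/2+2\kappa}.
\end{equation}
Write $f\preceq g$ if $|f|\le\ep^{-C\eta}g$ for all small $\ep$, with $C$ depending only on $q$. This relation is used finitely many times, and $\eta$ is chosen so small that each resulting $C\eta$ is negligible compared with $\kappa$. For $t\ge t_0$, put
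\[
X^*(t)=\sum_kW_k(\rho_k(t))+\int_{t_0}^{t\wedge(t_0+T)}b(Z)du .
\]
Its quadratic variation $[X^*]$ has derivative $\sum_k\rho_k'$, which is bounded above and away from $0$.

Cycle $j\ge0$ consists of a short phase $[t_j,t_j']$ and a long phase $[t'_j,t_{j+1}]$. The short phase renews $y$ at the boundary, and the long phase integrates it.

\medskip\noindent\emph{The short phase.} Given $t_j$, define
\[
g=\frac{|\delta(t_j)|}{\min_k\pi_k},\qquad a_k=\frac{\delta_k(t_j)}{2\pi_k},\qquad v=\frac{\tau(t_j)+\wt\tau(t_j)}2+g\pi .
\]
Then $|a_k|\le g/2$, $\sum_k\pi_ka_k=0$ and $g\pi/2\le v-\rho(t_j)\le g\pi$. Let $t'_j$ be the first time at which $\rho\ge v+s\pi$. For $u\in[0,s]$, put
\[
\beta_k(u)=W_k(v_k+\pi_ku)-W_k(v_k),\qquad B=\sum_k\beta_k,\qquad V_k=\beta_k-\pi_kB .
\]
These paths are $\G_{t'_j}$-measurable. By Lemma~\ref{lem:os} they are independent of $\G_{t_j}$. The process $B$ is a standard Brownian motion. The process $V$ is an independent Brownian motion with covariance $\operatorname{diag}(\pi)-\pi\pi^{\sf T}$, and $\sum_kV_k=0$.

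Let $I$ be the smallest interval containing $\{u\le s:B(u)\le0\wedge B(s)\}$. Obtain the closed interval $I^\circ$ by removing length $g$ from each end of $I$. Define
\begin{gather*}
\xi^\pm(u)=\sum_k\beta_k(u\pm a_k),\qquad y_j=\min_{I^\circ}\xi^--\min_{I^\circ}\xi^+,\\
H_j=\Big(\Gamma\big((Z(t_j)\wedge5r)+B\big)(s)-4r\Big)\vee0,
\end{gather*}
with $y_j=0$ if $I^\circ$ is empty. Call the cycle \emph{shallow} if $(0\wedge B(s))-\min_{[0,s]}B\le8r$.

\medskip\noindent\emph{The long phase.} Put $R_j(t)=H_j+X^*(t)-X^*(t'_j)$, and let $t_{j+1}$ be its first zero at or after $t_j'$. Define
\[
\Lambda_j=\int_{t'_j}^{t_{j+1}}R_j^{q-1}\,d[X^*],\qquad D_0=D(t_0),\qquad D_{j+1}=D_j+y_j\Lambda_j .
\]

By Girsanov's theorem, there is an equivalent measure $\Q$ which removes the drift of $X^*$ during the long phases. Its density process is constant outside those phases and after $t_0+T$. Hence the conditional law of $(B,V)$ given $\G_{t_j}$ is unchanged. Since $b$ is bounded, $\P$ and $\Q$ differ by at most $CT^{1/2}$ in total variation, conditionally on $\G_{t_0}$.

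Under $\Q$, the process $R_j$ is a time-changed Brownian motion stopped at $0$. So we may write
\begin{equation}\label{eq:zeta}
\Lambda_j=H_j^{q+1}\zeta_j ,
\end{equation}
where $\zeta_j$ is independent of $\G_{t'_j}$ and has density proportional to $x^{-1-\alpha}\exp(-2\alpha^2/x)$. Indeed, by It\^o's formula, $2\alpha R_j^{(q+1)/2}$ is a Bessel process of index $-\alpha$ in the time $\int R_j^{q-1}d[X^*]$. Started at $x$, such a process hits $0$ at a time distributed as $x^2/(2\gamma_\alpha)$, where $\gamma_\alpha$ is a gamma variable with shape $\alpha$ \cite{GY}. In particular, $\Q(\zeta_j>x)$ lies between two positive multiples of $x^{-\alpha}$ for $x\ge1$.

\begin{lemma}\label{lem:walk}
The following hold under $\Q$ for small $\ep$, with (a), (c) and (d) conditional on $\G_{t_j}$.
\begin{itemize}
\item[(a)] $(H_j,y_j)$ and $(H_j,-y_j)$ have the same law.
\item[(b)] $|D_j|^{-1/2}$ is a supermartingale.
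\item[(c)] $\E_\Q[H_j]\le Cs^{1/2}$ and $\E_\Q[H_j1(j\text{ is shallow})]\le Cr$.
\item[(d)] Call cycle $j$ \emph{regular} if $\frac12|e|\ep^{1+\eta}\le|\delta(t_j)|\le\ep^{1-3\eta}$. In a regular cycle,
\[
\Q(|y_j\Lambda_j|>2\ep^{1-\eta})\ge ch^q\ep^\eta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Reverse $B$ in time on $I$, leaving it unchanged elsewhere. If $B(s)>0$, then $I$ runs from $0$ to the last zero of $B$. Given this zero and the later path, $B$ is a Brownian bridge on $I$, so the reversal preserves its law. If $B(s)<0$, apply the same argument to $B(s-\cdot)-B(s)$. The reversal preserves $I$, $B(s)$ and $\min B$, and hence $H_j$.

Given $B$, reversing $V$ on $I$ preserves the law of its increments on $I$. Only these increments enter $\xi^\pm$ on $I^\circ$, because $\sum_kV_k=0$. The two reversals together turn $\xi^\pm$ into the reversal of $\xi^\mp$, so they change the sign of $y_j$.

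(b) Put $f(x)=|1+x|^{-1/2}+|1-x|^{-1/2}-2$. By (a) and \eqref{eq:zeta}, it suffices to show that, for every $c>0$,
\begin{equation}\label{eq:lya}
\int_0^\infty f(x)x^{-3/2}\omega(x)\,dx\le0,\qquad\text{where }\omega(x)=x^{1/2-\alpha}\exp(-c/x).
\end{equation}
The function $(1+x)^{-1/2}x^{-3/2}$ has antiderivative $-2(1+1/x)^{1/2}$. The function $|1-x|^{-1/2}x^{-3/2}$ has antiderivative $2\operatorname{sgn}(x-1)|1-1/x|^{1/2}$. Hence
\[
\int_0^\infty\big(|1\pm x|^{-1/2}-1\big)x^{-3/2}dx=\mp2,\qquad\text{so}\qquad\int_0^\infty f(x)x^{-3/2}dx=0 .
\]
By convexity, $f>0$ on $(0,1)$, and $f$ decreases from $\infty$ to $-2$ on $(1,\infty)$. So $f$ changes sign once, at some $x_0$. Since $\omega$ increases, $f\omega\le f\omega(x_0)$, which gives \eqref{eq:lya}.

(c) The first bound follows from $H_j\le5r+B(s)-\min B$. In a shallow cycle, either $B(s)-\min B\le8r$ or $\min B\ge-8r$. In the first case $H_j\le13r$. In the second case $H_j\le5r+(B(s)+8r)$, and optional stopping gives $\E[(B(s)+8r)1(\min B\ge-8r)]=8r$.

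(d) Here $g=o(s)$ and $r=o(s^{1/2})$. So, with probability bounded below, $B$ is such that $I^\circ\ne\emptyset$ and $H_j\ge s^{1/2}$. Condition on such a $B$ and on the bridge $V(u)-uV(s)/s$. The linear part of $V$ adds the constant $\pm a\cdot V(s)/s$ to $\xi^\pm$. Thus $y_j$ is conditionally Gaussian with variance
\[
\frac4s\sum_k\pi_ka_k^2\ge\frac{|\delta(t_j)|^2}s .
\]
So $|y_j|\ge c\ep^{1+\eta}s^{-1/2}$ with conditional probability at least $1/2$. It then suffices that $\zeta_j>C\ep^{-2\eta}s^{-q/2}$. This has probability at least $c\ep^{2\alpha\eta}h^q\ge c\ep^\eta h^q$.
\end{proof}

\subsection{Pathwise approximation}

Let $t^\flat$ be the minimum of $t_0+T$ and the first time after $t_0$ at which $|\delta|\ge\ep^{1-3\eta}$. For $t\in[t_j,t_{j+1}]$, let $\Lambda_j(t)\in[0,\Lambda_j]$ be the part of $\Lambda_j$ accumulated by time $t$. Put
\[
\Sigma=\sum_{j<N}\Lambda_j1(j\text{ is shallow}).
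\]

\begin{lemma}\label{lem:path}
On $\Omega(\ep_*)$, if $t_j\le t^\flat$, then
\begin{equation}\label{eq:start}
Z(t_j)\le5r,\qquad\wt Z(t_j)\le7r,\qquad t'_j-t_j\le Cs,\qquad|y_j|H_j^{q+1}\le\ep .
\end{equation}
If $j<N$, $t\in[t_j,t_{j+1}]$ and $t\le t^\flat$, then
\begin{equation}\label{eq:track}
\delta(t)-\delta(t_0)-e\big(D_j-D_0+y_j\Lambda_j(t)\big)\preceq\ep^{1+\kappa}+\ep^{1/2}\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
We work on $[t_0,t^\flat]$. By \eqref{eq:mod}, changing a clock by $O(\ep^{1-3\eta})$ changes $W_k$ by $o(r)$. The Lipschitz properties of $\Gamma$ and $b$ therefore give
\begin{equation}\label{eq:apr}
X-\wt X=o(r),\qquad|Z-\wt Z|\le2r,\qquad|y|\le3r,\qquad Z,\wt Z\preceq h .
\end{equation}
Over a time $\theta\ge\ep$, the oscillations of $Z$ and $\wt Z$ are $\preceq\theta^{1/2}$.

The integrands below are $\preceq\ep^{1/2}h^{q-1}$, and $\ep^{1/2}h^{q-1}T\preceq\ep^{1-\kappa}$. Say that an error has \emph{relative size} $\chi$ if its integral is $\preceq\chi\ep^{1-\kappa}$. Relative size $\ep^{2\kappa}$ is acceptable in \eqref{eq:track}. By \eqref{eq:sc}, so is $h^{1/2}$.

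\medskip\noindent{\bf (1st Step)} We show that the oscillating part averages out. By (2.d),
\[
\delta'=p(Z)-p(\wt Z)=eZ^{q-1}\big(y+X-\wt X\big),
\]
up to an error of relative size $h+\ep^{1/2}/h\le2h$.

Split time into blocks of length at most $\theta=\ep^{1/2}h$. On a block starting at $u_0$, put $p_k^0=p_k(Z(u_0))$ and $f=W_k-W_k(\tau_k(u_0))$. Integrating over the block,
\begin{align*}
p^0_k\int\big(f(\tau_k)-f(\wt\tau_k)\big)du={}&\Big[\int f(\tau_k)d\tau_k-\int f(\wt\tau_k)d\wt\tau_k\Big]\\
&+\int\big(p_k^0-p_k(Z)\big)\big(f(\tau_k)-f(\wt\tau_k)\big)du\\
&-\int\big(p_k(Z)-p_k(\wt Z)\big)f(\wt\tau_k)\,du .
\end{align*}
The bracket consists of integrals of $f$ over two intervals of length $\preceq\ep$, so it is $\preceq\ep\theta^{1/2}$. The other two terms are $\preceq\ep^{1/2}\theta^{3/2}$. Summed over the blocks with weights $Z(u_0)^{q-1}$, these have relative size $(\ep/\theta)^{1/2}+\theta^{1/2}$. Replacing $Z^{q-1}$ by $Z(u_0)^{q-1}$ has relative size $\theta^{1/2}/h$. All three quantities are at most $h^{1/2}$, by \eqref{eq:sc}. Hence
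\begin{equation}\label{eq:avg}
\delta(t)-\delta(t_0)-e\int_{t_0}^tZ^{q-1}y\,du\preceq\ep^{1+\kappa}.
\end{equation}

\medskip\noindent{\bf (2nd Step)} We study a short phase, assuming inductively that $Z(t_j)\le5r$. Then $\wt Z(t_j)\le7r$ by \eqref{eq:apr}. Since $g=O(\ep^{1-3\eta})$ and the speeds are bounded below, $t'_j-t_j\le Cs$. By \eqref{eq:mod}, $y_j=o(r)$ and $H_j\preceq s^{1/2}$. This gives the remaining bound in \eqref{eq:start}.

Suppose that $t'_j\le t^\flat$. During the phase, $Z,\wt Z\preceq s^{1/2}$. So the increments of $\tau$, $\wt\tau$ and $\rho$ from $t_j$ to $t$ equal $(t-t_j)\pi$ up to errors $\preceq s^{3/2}$. Up to such errors, with $u=t-t_j-g$,
\[
\tau_k(t)=v_k+\pi_k(u+a_k),\qquad\wt\tau_k(t)=v_k+\pi_k(u-a_k),
\]
and $u$ runs from $-g$ to a point of $[s-g/2,s]$.

Subtract the common constant $\sum_kW_k(v_k)$ from $X$ and $\wt X$. Throughout the phase, both then equal $B((u\vee0)\wedge s)+o(r)$. For $u\in I^\circ$, they equal $\xi^+(u)$ and $\xi^-(u)$, respectively, up to errors $\preceq s^{3/4}$. The drifts contribute $O(s)$. In particular,
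\begin{equation}\label{eq:height}
Z(t'_j)=\Gamma(Z(t_j)+B)(s)+o(r).
\end{equation}

If the cycle is not shallow, then $\min B<-8r$, so both queues empty during the phase. Hence $Z(t'_j)=X(t'_j)-\min_{[t_j,t_j']}X+O(s)$, and likewise for $\wt Z$. Outside $I^\circ$ we have $B\ge(0\wedge B(s))-o(r)$, so both minima are attained with $u\in I^\circ$. Consequently,
\begin{equation}\label{eq:yj}
y(t'_j)-y_j\preceq s^{3/4}\le\ep^{1/2+2\kappa}.
\end{equation}
In a shallow cycle we only use $|y(t'_j)-y_j|\le4r$.

\medskip\noindent{\bf (3rd Step)} We study a long phase. If $H_j=0$, it is empty, and $Z(t_{j+1})\le5r$ by \eqref{eq:height}. If $H_j>0$, then \eqref{eq:height} and \eqref{eq:mod} give $Z=R_j+4r+o(r)$ as long as $Z$ has not been reflected. Since $R_j\ge0$, this holds throughout the phase. Thus $Z\ge3r$, $\wt Z\ge r$ and $Z(t_{j+1})\le5r$, which completes the induction. Neither queue is reflected, so $|y-y(t'_j)|\le CrT$ in this phase.

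We now evaluate the integral in \eqref{eq:avg}. The short phases have total length at most $CNs\preceq h^{q+2}$, so omitting them has relative size $h$. In the long phases we make four replacements.
\begin{itemize}
\item Replacing $Z$ by $R_j$ has relative size $\ep^{1/2}/h$.
\item Replacing $du$ by $d[X^*]$ has relative size $\ep^{1/2}$, since each $\rho_k'$ equals $p_k(Z)$ or $p_k(\wt Z)$.
\item Replacing $y$ by $y(t'_j)$ has relative size $h^2$.
\item Replacing $y(t'_j)$ by $y_j$ has relative size $\ep^{2\kappa}$ in the cycles which are not shallow, by \eqref{eq:yj}. In the shallow cycles it costs at most $4r\Sigma$.
\end{itemize}
What remains is $\sum_{i<j}y_i\Lambda_i+y_j\Lambda_j(t)$. This proves \eqref{eq:track}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:amp}}
\label{sec:amp}

Let $J$ be the first $j$ with $|D_j|\ge\ep^{1-\eta}$, and put $t^\dagger=t_{J\wedge N}$. Let $E$ be the union of the following five events.

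\begin{itemize}
\item[$E_1$:] $|D_j|\le\ep^{1+\eta}$ for some $j$. By Lemma~\ref{lem:walk}(b) and the maximal inequality, $\Q(E_1)\le\ep^{\eta/2}$.

\item[$E_2$:] For some $j<J$, we have $|y_j|H_j^{q+1}\le\ep$ and $|y_j\Lambda_j|>\ep^{1-2\eta}$. Conditioning on $\G_{t'_j}$ and comparing two tail probabilities of $\zeta_j$ gives
\[
\Q(E_2)\le C\ep^{\alpha\eta}\sum_j\Q(j<J,\ |y_j\Lambda_j|>2\ep^{1-\eta})\le C\ep^{\alpha\eta}.
\]
The last inequality holds because the $j$-th event in the sum implies $J=j+1$.

\item[$E_3$:] $J>N$ and cycles $0,\dots,N-1$ are regular. By Lemma~\ref{lem:walk}(d),
\[
\Q(E_3)\le(1-ch^q\ep^\eta)^N\le\exp(-c\ep^{-\eta}).
\]

\item[$E_4$:] $\Sigma>x$, where $x=\ep^{1/2+\kappa/2}$. By \eqref{eq:zeta}, $\E_\Q[1\wedge(\Lambda_j/x)\,|\,\G_{t'_j}]\le CH_jx^{-\alpha}$. Subadditivity of $u\mapsto1\wedge u$ and Lemma~\ref{lem:walk}(c) give
\[
\Q(E_4)\le CNrx^{-\alpha}\preceq\ep^{\kappa(1-3\alpha/2)}\le\ep^{\kappa/4}.
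\]

\item[$E_5$:] The first $N$ long phases have total length greater than $T/2$. The length of the $j$-th one is at most a constant times a Brownian hitting time of $0$ from $H_j$. The argument for $E_4$, with exponent $1/2$, gives
\[
\Q(E_5)\le CNs^{1/2}T^{-1/2}\le C\ep^\eta .
\]
\end{itemize}
Since $\P$ and $\Q$ differ by at most $CT^{1/2}$, we have $\P(E|\G_{t_0})\le\ep^c$ and $T\le\ep^c$ for some $c>0$.

Work on $\Omega(\ep_*)\setminus E$, and let $t\le t^\flat\wedge t^\dagger$. As $E_4$ fails, the error in \eqref{eq:track} is $\preceq\ep^{1+\kappa/2}$, and hence at most $\ep^{1+2\eta}$. As $E_2$ fails, \eqref{eq:start} and \eqref{eq:track} give $|\delta(t)|\le C\ep^{1-2\eta}<\ep^{1-3\eta}$. As $E_5$ fails, $t-t_0\le CNs+T/2<T$. So $t$ cannot equal $t^\flat$. Therefore $t^\dagger<t^\flat\le t_0+T$.

As $E_1$ fails, \eqref{eq:track} shows that all cycles $j<J\wedge N$ are regular. Since $E_3$ fails, $J\le N$. Using \eqref{eq:track} once more, we get
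\[
|D(t^\dagger)|\ge\tfrac12\ep^{1-\eta}\ge2\ep,\qquad|\delta(t^\dagger)-eD(t^\dagger)|\le C\ep\le|e|\,|D(t^\dagger)|.
\]
By \eqref{eq:start}, $Z(t^\dagger)\vee\wt Z(t^\dagger)\le7r\le|D(t^\dagger)|^{1/2-2\eta}$ for small $\ep$. Thus $t^\dagger$ is ready with a size at least $2\ep$. \qed

\subsection{Completing the proof}

The convergence is Lemma~\ref{lem:lim}. To prove (i), apply Lemma~\ref{lem:amp} repeatedly from time $0$, until its conclusion fails or the size exceeds $\ep_*$. The sizes $\ep_i$ at least double each time, so $\sum_i\ep_i^c\le C\ep_*^c$ over the stages performed. For fixed $t>0$ and small $\ep_*$, it follows that
\begin{equation}\label{eq:sep}
\P\Big(\sup_{u\le t}|D(u)|\ge\ep_*\Big)\ge\P(\Omega(\ep_*))-C\ep_*^c\qquad\text{for all }\ep_0\le\ep_* .
\end{equation}

As $\ep_0\to0$, both $\theta_{a^0}W$ and $\theta_{\wt a^0}W$ converge to $W$, and all three have the same law. By Lusin's theorem, $\mathcal K(\theta_{a^0}W,\cdot)$ and $\mathcal K(\theta_{\wt a^0}W,\cdot)$ converge weakly to $\mathcal K(W,\cdot)$ in probability. So our pair converges in law to two conditionally independent draws from $\mathcal K(W,\cdot)$.

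The event in \eqref{eq:sep} is closed, so the bound also holds for the limiting pair. Let $\ep_*\to0$. The two draws almost surely have different clocks on $[0,t]$, and hence different queue paths. Two independent draws from a law with an atom coincide with positive probability. This proves (i).

For (ii), return to the original time scale. By (i) and path continuity, there is a $t$ for which $Z(t)$ is not a function of $W$. Put $\varphi(x)=x/(1+x)$, $\psi(W)=\E[\varphi(Z(t))|W]$ and
\[
d\P'=\Big(1+\tfrac14\big(\varphi(Z(t))-\psi(W)\big)\Big)d\P .
\]
This density has conditional mean $1$ given $W$, so $W$ has the same law under $\P'$ as under $\P$. On the other hand,
\[
\E'[\varphi(Z(t))]-\E[\varphi(Z(t))]=\tfrac14\E\big[\operatorname{Var}(\varphi(Z(t))\,|\,W)\big]>0 .
\]

Choose continuous $[0,1]$-valued functions $\psi_j$ on the Skorokhod path space with $\psi_j(W)\to\psi(W)$ in $L^1$. Let $\P_{n,j}$ be the law of the primitives whose density is proportional to
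\[
1+\tfrac14\big(\varphi(Z^\n(t))-\psi_j(W^\n)\big).
\]
After normalization, this density lies in $[3/5,5/3]$. Letting $n\to\infty$ and then $j\to\infty$, the law of $(W^\n,Z^\n)$ under $\P_{n,j}$ converges to that of $(W,Z)$ under $\P'$. So $\P_n=\P_{n,j(n)}$ has the required properties if $j(n)\to\infty$ slowly enough. \qed

\section{Concluding remarks}
\label{sec:con}

Theorem~\ref{th:neg} explains why limit theorems for smooth state dependence with several streams need an assumption beyond the FCLT. In Lemma~\ref{lem:lim}, the renewal structure supplies the FCLT and makes the limit nonanticipating, and it is used for nothing else. For multi-level speeds, Theorem~\ref{th:pos} shows that the FCLT alone is enough.

Several cases are not decided here. One is a nonconstant smooth variance mix all of whose derivatives vanish at $0$. Another is the extension of Theorem~\ref{th:stat} to several dependent arrival streams, where the coupling by a single clock is lost. A third is multi-level networks. There a level of one station can meet the empty boundary of another, so the separation of marked points used in Section~\ref{sec:pos} is no longer available.

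\end{document}
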